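\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\ADCS}{\textsc{ADCS}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{The Implicit Objective of Determinantal Client Scheduling\\ in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive determinantal client scheduling (\ADCS) chooses the participants of each federated learning round by trading quality scores against the log-determinant of their normalized gradients. Its updates are biased, and its known guarantee has an error floor. We ask what \ADCS{} minimizes, and answer for analytic, possibly non-convex losses and slightly randomized step sizes. With losses as scores, the objective is the largest average loss of $m$ clients that are independent in a matroid defined by the gradients. For non-increasing diversity weights, bounded trajectories approach its stationary set on every instance if and only if the diversity weight times the cumulative step size tends to zero. At a fixed weight, the iterates can oscillate forever on three convex quadratics. With participation debts as scores, the floor disappears at every fixed weight, for all client weights in the matroid polytope, and the strongly convex rate is $\cO(\log^2 t/t^2)$. The main tool is a new estimate, valid under any scheduler: an analytic function of the iterates decays at most exponentially in the cumulative step size.
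\end{abstract}

\section{Introduction}
In federated learning (FL), a server trains a model with $N$ clients but usually aggregates only $m$ of their updates per round~\citep{McMahan17}. A scheduler that inspects the current model before choosing these clients can change both the speed of training and the model that is eventually learned.

\citet{Xu26} recently proposed adaptive determinantal client scheduling (\ADCS). At the model $w_t$ of round $t$, it solves
\begin{align}\label{eq:adcs}
\max_{S:\,|S|=m}\ \sum_{i\in S}q_i^{(t)}+\tau_t\log\det C_S(w_t),
\end{align}
where $q_i^{(t)}$ is a quality score and $C_S(w)$ is the Gram matrix of the normalized gradients of the clients in $S$. In terms of their parameter $\theta$, the \emph{diversity weight} is $\tau=(1-\theta)/\theta$. They report gains for the worst-off clients and bound the average squared gradient norm of the usual FL objective by $5\varepsilon^2+\cO(T^{-1/2})$, where $\varepsilon$ bounds the selection bias.

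This bound treats the bias as an error, although favoring certain clients is the purpose of the method. We therefore ask: \emph{which objective does \ADCS{} minimize, and which objectives can it be made to minimize?} The difficulty is that the diversity term in~\eqref{eq:adcs} is unbounded, and training moves toward its singularities. Descent on the clients in $S$ drives the sum of their gradients to zero, and gradients that sum to zero are linearly dependent. Hence even a tiny $\tau$ cannot be treated as a small perturbation.

Let $\Gamma_t$ be the sum of the first $t$ step sizes. Our contributions are as follows.
\begin{itemize}
\item We prove that, under any scheduler, an analytic function that is nonzero at the initial model stays above $e^{-\cO(\Gamma_t)}$ in absolute value along bounded trajectories (Theorem~\ref{thm:decay}). It follows that \ADCS{} solves a linear problem over a fixed matroid up to an error $\cO(\tau_t\Gamma_t)$.
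\item For loss scores, we identify the objective of \ADCS{} as a distributionally robust loss over the polytope of this matroid, and we show that $\tau_t\Gamma_t\to0$ is the sharp condition for minimizing it (Theorem~\ref{thm:loss}). The objective also shows how diversity can help or harm the worst-off client.
\item For scores that record participation debts, we remove the error floor at every fixed $\theta\in(0,1)$, with no assumption on clusters or selection bias. We also bound the loss of diversity relative to the most diverse unbiased sampler (Theorem~\ref{thm:debt}).
\end{itemize}

\section{Related Work}
\textbf{Biased scheduling in FL.} The guarantees for loss-based selection~\citep{Cho22}, submodular selection~\citep{Balakrishnan22}, and \ADCS~\citep{Xu26} contain non-vanishing bias terms. \citet{Xu26} control this term for exact maximization in~\eqref{eq:adcs} when the gradients form at least $m$ well-separated clusters. Our results also cover the greedy solver that they run. Their analysis allows several local steps and needs only smoothness, whereas we take one local step and need analyticity.

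Enforcing participation rates through debts is the drift-plus-penalty method of~\citet{Neely10}. \citet{Li24} combine it with a facility-location measure of diversity and report an $\cO(1/t)$ rate. Balanced participation is known to give convergence~\citep{Wang22}, and cyclic orders, which ignore diversity, attain $\cO(1/t^2)$ on strongly convex problems~\citep{Gurbuzbalaban19}. The new issue here is to control the debts against an unbounded penalty that depends on the trajectory.

\textbf{Implicit objectives.} Selecting the $m$ largest losses is subgradient descent on the average top-$m$ loss~\citep{Fan17}, and \citet{Kawaguchi20} find the corresponding objective for random mini-batches. Closest to our question, \citet{Zhang17} show that sampling from a determinantal point process with a \emph{fixed} kernel minimizes a reweighted risk. Their argument does not apply to a kernel that moves with the model. Matroids defined by Jacobians are classical~\citep{Rosen20}, but to our knowledge they have not been related to scheduling.

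\textbf{Avoidance of singular sets.} Gradient iterates avoid a given null set for almost all initializations and step sizes; see~\citet{Craciun25}. Such results do not say how close the iterates come, which is what a logarithmic penalty measures. Our quantitative bound uses ascending chains of ideals. \citet{Novikov99} use such chains, generated by Lie derivatives, to count intersections of a trajectory of one polynomial vector field with a hypersurface. We need discrete steps and arbitrary switching among several fields.

\section{Preliminaries}
\subsection{FL System}
Client $i\in[N]$ has a loss $f_i:\R^d\to\R$. We write $f_S=\frac1m\sum_{i\in S}f_i$ and, for a vector $q\in\R^N$, $q(A)=\sum_{i\in A}q_i$. In round $t$, the server chooses $S_t$ from~\eqref{eq:adcs}, with a deterministic weight $\tau_t>0$, and sets
\begin{align}
w_{t+1}=w_t-\eta_t\nabla f_{S_t}(w_t).
\end{align}
The \emph{exact} solver returns a maximizer of~\eqref{eq:adcs}. The \emph{greedy} solver starts from the empty set and adds, $m$ times, the client with the largest gain. Ties are broken by any fixed rule. All results hold for both solvers. Unless stated otherwise, gradients are exact and the kernel is refreshed in every round, which is the setting in which \citet{Xu26} bound $\varepsilon$.

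\begin{assumption}[Step sizes]\label{as:steps}
For some $\eta>0$, $t_0\ge1$, and $\beta\in(0,1]$,
\begin{align}
\eta_t=\eta\,(t+t_0+U_t)^{-\beta},
\end{align}
where $U_t$ is uniform on $[0,1]$ and independent of the history up to and including the choice made in round $t$.
\end{assumption}

This is the usual polynomial schedule with a relative perturbation of order $1/t$. The steps are non-increasing, and the density of $\eta_t$ is $\cO(t^2)$. The sum $\Gamma_t=\sum_{s<t}\eta_s$ is within a constant of a deterministic sequence. Its order is $t^{1-\beta}$ for $\beta<1$ and $\log t$ for $\beta=1$, so $\log t=\cO(\Gamma_t)$ in all cases.

We say that a statement holds \emph{on bounded runs} if it holds almost surely on the event $\sup_t\|w_t\|<\infty$. Constants in $\cO(\cdot)$ may then depend on the instance and the run. If every $f_i$ is $\mu$-strongly convex with Lipschitz gradient, as in ridge-regularized logistic regression, all runs are bounded, because eventually $\|w_{t+1}\|\le(1-\mu\eta_t)\|w_t\|+\eta_t\max_i\|\nabla f_i(0)\|$.

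\subsection{The Gradient Matroid}
For $I\subseteq[N]$, let $P_I(w)=\det\big(\langle\nabla f_i(w),\nabla f_j(w)\rangle\big)_{i,j\in I}$. We call $I$ \emph{independent} if $P_I$ is not identically zero. We call $w$ \emph{generic} if $P_I(w)\ne0$ for all independent $I$.

\begin{assumption}[Analytic losses]\label{as:analytic}
Each $f_i$ is real analytic and non-constant on $\R^d$, some set of $m$ clients is independent, and $w_0$ is generic.
\end{assumption}

Without the second condition, every determinant in~\eqref{eq:adcs} would vanish. The third holds for almost every $w_0$, since a nonzero analytic function vanishes only on a null set. The independent sets are exactly those with linearly independent gradients at $w_0$, so they form a matroid. Let $\rk$ be its rank function and $\cB$ its family of independent $m$-sets. By the matroid polytope theorem~\citep{Edmonds70},
\begin{align}
\cP\triangleq\operatorname{conv}\{\one_B/m:B\in\cB\}=\{p\in\Delta_{N-1}:\ p(A)\le\rk(A)/m\ \text{ for all }A\subseteq[N]\},
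\end{align}
where $\Delta_{N-1}$ is the probability simplex. We define
\begin{align}\label{eq:F}
F(w)\triangleq\max_{B\in\cB}f_B(w)=\max_{p\in\cP}\sum_{i=1}^Np_if_i(w).
\end{align}
A point $w$ is \emph{stationary} for $F$ if $0\in\operatorname{conv}\{\nabla f_B(w):B\in\cB,\ f_B(w)=F(w)\}$. For convex losses, the stationary points are the minimizers.

If all $m$-sets are independent, $F$ is the average top-$m$ loss. If the clients form clusters of identical losses with independent representatives, $F$ averages the $m$ worst clusters, regardless of their sizes. In rank-one matrix completion, where client $(i,j)$ has the loss $(u_iv_j-M_{ij})^2$, the family $\cB$ consists of the $m$-edge forests in the bipartite graph of observed entries.

\section{Decay of Determinants under Arbitrary Scheduling}
We first bound how fast training can approach the singularities of~\eqref{eq:adcs}. The bound does not use the form of the scheduler or the fact that the updates are gradients.

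\begin{theorem}[At most exponential decay]\label{thm:decay}
Let $v_1,\dots,v_J:\R^d\to\R^d$ and $P:\R^d\to\R$ be real analytic, let $K$ be a closed cube, and let Assumption~\ref{as:steps} hold. There is a constant $c$ with the following property. For every $w_0$ with $P(w_0)\ne0$ and every adaptive choice of indices $j_t$, the iterates $w_{t+1}=w_t+\eta_tv_{j_t}(w_t)$ almost surely satisfy $P(w_t)\ne0$ for all $t$ and, if they remain in $K$,
\begin{align}\label{eq:decay}
\limsup_{t\to\infty}\frac{-\log|P(w_t)|}{\Gamma_t}\le c.
\end{align}
\end{theorem}

The proof is given in Appendix~\ref{app:decay}. Its idea is that a step is of one of two kinds. If the field preserves the ideal generated by $P$, the step shrinks $|P|$ by a factor no smaller than $1-\cO(\eta_t)$. Otherwise, the random step length makes $|P|$ at least an inverse polynomial in $t$ times the size of the generators of a strictly larger ideal, and these are handled by induction. The losses from steps of the second kind do not accumulate, which is why the bound involves $\Gamma_t$ rather than $t$. The order $\Gamma_t$ is attained by $v(w)=-w$ and $P(w)=w$ on $\R$.

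For generic $w$, define
\[
\Lambda(w)\triangleq\max\{-\log\det C_I(w):\ I\text{ independent},\ 1\le|I|\le m\}.
\]

\begin{corollary}\label{cor:oracle}
Under Assumptions~\ref{as:steps} and~\ref{as:analytic}, for any scores, almost surely every $w_t$ is generic, $S_t\in\cB$, and
\begin{align}\label{eq:oracle}
q^{(t)}(S_t)\ge\max_{B\in\cB}q^{(t)}(B)-m\tau_t\Lambda(w_t).
\end{align}
Moreover, $\Lambda(w_t)=\cO(\Gamma_t)$ on bounded runs.
\end{corollary}

The proof is given in Appendix~\ref{app:oracle}.

\section{FL Convergence without an Error Floor}
\subsection{Losses as Quality Scores}
\begin{theorem}[Implicit objective and sharp schedule]\label{thm:loss}
Let $q_i^{(t)}=f_i(w_t)$, and let Assumption~\ref{as:steps} hold.
\begin{enumerate}
\item[(a)] Suppose $\tau_t\Gamma_t\to0$. For every instance satisfying Assumption~\ref{as:analytic}, on bounded runs, $F(w_t)$ converges and every limit point of $(w_t)$ is stationary for $F$.
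\item[(b)] Suppose $(\tau_t)$ is non-increasing and $\limsup_t\tau_t\Gamma_t>0$. There are three strongly convex quadratics on $\R^3$ such that, for $m=2$ and almost every $w_0$, the iterates almost surely have a limit point that is not stationary for $F$. For constant $\tau$, they converge to this point, and the instance can be chosen so that it is arbitrarily far from the minimizer of $F$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:loss}. In the original parametrization, the condition $\tau_t\Gamma_t\to0$ reads
\[
1-\theta_t=o(t^{\beta-1})\quad\text{if }\beta<1,\qquad\qquad 1-\theta_t=o(1/\log t)\quad\text{if }\beta=1.
\]
Thus $\theta_t\to1$ alone is not enough, even when all $m$-sets are independent, as they are in the instance of part (b). On the other hand, the determinant keeps enforcing the matroid constraint however fast $\theta_t$ tends to $1$. The limit of \ADCS{} therefore differs in general from the top-$m$ rule obtained at $\theta=1$.

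For $\beta=1/2$ and $\tau_t=\cO(1/t)$, the proof gives the rate $\cO(T^{-1/2})$ for the average squared gradient norm of a Moreau envelope of $F$. Appendix~\ref{app:loss} also extends part (a) to periodically refreshed kernels and to mini-batches.

\subsection{Participation Debts as Quality Scores}
We now fix $\tau$ and ask which weighted losses $f=\sum_ip_if_i$ can be targeted through the scores. Client $i$ should then participate in a fraction $mp_i$ of the rounds. Its \emph{debt} is
\begin{align}\label{eq:debt}
q_i^{(t)}=mp_i\,t-\#\{s<t:\ i\in S_s\}.
\end{align}
Adding a common constant makes these scores nonnegative without changing the selection. As a benchmark for diversity, let $D_p(w)$ be the maximum of $\mathbb E\log\det C_B(w)$ over random $m$-sets $B$ with $\Pr(i\in B)=mp_i$ for all $i$.

\begin{theorem}[Exact convergence at fixed $\theta$]\label{thm:debt}
Let Assumptions~\ref{as:steps} and~\ref{as:analytic} hold, let $\tau_t=\tau>0$, and let $p\in\Delta_{N-1}$. If $p\notin\cP$, no choice of scores gives the participation frequencies $mp$. If $p\in\cP$, the scores~\eqref{eq:debt} have the following properties on bounded runs.
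\begin{enumerate}
\item[(a)] $\|q^{(t)}\|=\cO(\Gamma_t)$, so the participation frequencies converge to $mp$.
\item[(b)] If $\beta=3/5$, then $\frac1T\sum_{t<T}\|\nabla f(w_t)\|^2=\cO(T^{-2/5})$.
\item[(c)] If $f$ is $\mu$-strongly convex, $\beta=1$, and $\eta\mu>1$, then $f(w_t)-\min f=\cO(\log^2t/t^2)$.
\item[(d)] With $\gamma=0$ for the exact solver and $\gamma=2\log m!$ for the greedy solver, for every $T\ge1$,
\[
\frac1T\sum_{t<T}\log\det C_{S_t}(w_t)\ \ge\ \frac1T\sum_{t<T}D_p(w_t)-\frac m\tau-\gamma.
\]
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:debt}. Parts (b) and (c) concern the same objective as the bound of~\citet{Xu26}. Part (b) decays more slowly than their $\cO(T^{-1/2})$ term, but neither part has the floor $5\varepsilon^2$. Part (d) shows that the debts do not switch off the diversity term: for large $\tau$, the exact solver is nearly as diverse as the best unbiased sampler.

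For uniform weights, $p\in\cP$ means that a set of rank $k$ contains at most $kN/m$ clients. If the server may reweight updates, the restriction to $\cP$ can be lifted. The average $p'$ of the vectors $\one_B/m$, $B\in\cB$, is a positive point of $\cP$. For any positive $p$, we can apply the theorem to the weights $p'$ and the losses $(p_i/p_i')f_i$, which have the same kernel.

\section{Examples}
\subsection{Oscillation at Fixed $\theta$}
With loss scores and a fixed weight, \ADCS{} need not select any limiting model. The cause is the normalization in the kernel. Serving a client shortens its gradient, which can make its direction look more novel and keep it scheduled.

\begin{proposition}\label{prop:cycle}
Fix $\tau>0$, and let $a=\sqrt{\tau/12}$, $m=2$, $w=(x,y,z)$, and
\[
f_1=\tfrac12(x-a)^2+2\tau,\qquad f_2=\tfrac12(x-a)^2+\tfrac54y^2,\qquad f_3=\tfrac12(x+a)^2+\tfrac54z^2.
\]
For every $w_0\in(0,a)^3$ and all step sizes in $(0,\frac12]$ with $\eta_t\to0$ and $\Gamma_t\to\infty$, the iterates of \ADCS{} with loss scores are bounded and do not converge.
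\end{proposition}

The proof is given in Appendix~\ref{app:cycle}.

\subsection{Effect of Diversity on the Worst-Off Client}
Suppose that the losses are nonnegative and that $v^\star=\min_w\max_if_i(w)$ is attained.

\begin{proposition}\label{prop:worst}
Under Assumption~\ref{as:analytic}, suppose that the parameters split into blocks of dimension at most $r$ and that each loss depends on one block. Then every minimizer $w^\star$ of $F$ satisfies $\max_if_i(w^\star)\le\min(r,m)\,v^\star$.
\end{proposition}

The proof is given in Appendix~\ref{app:worst}. The next two instances, with $d=m\ge2$, show that neither $F$ nor the top-$m$ loss is always better for the worst-off client.

\textbf{Opposing clients.} Take one client with loss $(1-x_1)^2$, $m-1$ clients with loss $x_1^2/(m-1)$, and one client with loss $x_j^2$ for each $j\ge2$. Here $r=1$, so minimizers of $F$ attain $v^\star=(1+\sqrt{m-1})^{-2}\le1/m$. The sum of the $m$ largest losses is at least $(1-x_1)^2+x_1^2$, with equality when the other coordinates vanish. Its minimizers therefore have $x_1=1/2$ and worst loss at least $1/4$. The matroid helps by keeping the opponents of the worst-off client out of its rounds.

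\textbf{Duplicated clients.} Take $m$ copies of each of the losses $h_1=x_1^2+(1-\sum_{j\ge2}x_j)^2$ and $h_j=(m-1)x_j^2$, $j\ge2$. The value $v^\star$ is the same as above. Now the average top-$m$ loss equals $\max_jh_j$, so its minimizers attain $v^\star\le1/m$. In contrast, $F=\frac1m\sum_jh_j$, and its minimizer has $h_1=1/4$.

\section{Conclusion}
We have shown that the long-run behavior of \ADCS{} is governed by the gradient matroid of the client losses. With loss scores, \ADCS{} approaches the stationary set of the worst weighted loss over the matroid polytope, and $\tau_t\Gamma_t\to0$ is the sharp condition for this. With debt scores, it can target any weights in that polytope at a fixed trade-off. Our constants come from a Noetherian argument and are not explicit, so the rates are asymptotic. We do not know whether the randomization of the step sizes can be replaced by a random initialization.

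\appendix
\section{Proof of Theorem~\ref{thm:decay}}\label{app:decay}
We use three known results.
\begin{enumerate}
\item[(i)] The ring $\mathcal A(K)$ of germs of real analytic functions along a closed cube $K$ is Noetherian~\citep{Frisch67}.
\item[(ii)] In a Noetherian local ring with maximal ideal $\mathfrak m$, every ideal $\mathfrak a$ equals $\bigcap_k(\mathfrak a+\mathfrak m^k)$. This is Krull's intersection theorem. It applies to the ring of analytic germs at a point.
\item[(iii)] If $h$ is smooth and $|h^{(l)}|\ge\lambda>0$ on an interval, with $l\ge1$, then the subset on which $|h|\le\epsilon$ has length at most $c_l(\epsilon/\lambda)^{1/l}$, where $c_l$ depends only on $l$; see~\citet{Carbery99}.
\end{enumerate}

\begin{proof}
We prove the theorem for finite tuples $\bP=(P_1,\dots,P_k)$ of analytic functions on $\R^d$, with $|P|$ replaced by $\|\bP\|=\max_a|P_a|$. If $\bP(w_t)\ne0$, the analytic map $s\mapsto\bP(w_t+sv_{j_t}(w_t))$ has at most countably many zeros. Since $\eta_t$ has a conditional density, almost surely $\bP(w_t)\ne0$ for all $t$.

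Call a tuple \emph{good} if some constant $c$ makes~\eqref{eq:decay} hold as in the theorem. Suppose that some tuple is not good. By (i), we may choose such a tuple $\bP$ whose ideal $\mathfrak I\subseteq\mathcal A(K)$ is maximal among the ideals of such tuples. We show in four steps that $\bP$ is good.

\medskip\noindent\textbf{Step 1: The ideal generated by one step.}
Fix $j$, and let $H_a(w,s)=P_a(w+sv_j(w))$. Let $\mathfrak I_j\supseteq\mathfrak I$ be the ideal generated by all the functions $\partial_s^lH_a(\cdot,0)$, $l\ge0$. By (i), it is generated by those with $l\le n$ for some $n\ge1$, which we take common to all $j$. Let $\bP^j$ be the tuple of these generators. It contains $\bP$. We claim that there are $M,s_0>0$ such that
\begin{align}\label{eq:deriv}
|\partial_s^lH_a(w,s)|\le M\|\bP^j(w)\|\qquad\text{for all }a,\ w\in K,\ 0\le s\le s_0,\ l\le n+1.
\end{align}
Fix $x\in K$, and let $\mathfrak a$ be the ideal generated by $\bP^j$ in the ring of analytic germs in $(w,s)$ at $(x,0)$. Taylor expansion in $s$ gives $H_a\in\mathfrak a+(s^e)$ for every $e\ge1$. Hence $H_a\in\mathfrak a$ by (ii). Near $(x,0)$, we can therefore write $H_a(w,s)=\sum_bA_b(w,s)P^j_b(w)$ with analytic $A_b$. Differentiating in $s$ proves~\eqref{eq:deriv} near $(x,0)$, and compactness of $K$ proves the claim. We take $M$ and $s_0$ common to all $j$, with $s_0\le1/(2M)$.

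\medskip\noindent\textbf{Step 2: Fields with $\mathfrak I_j=\mathfrak I$.}
In this case, $\|\bP^j\|\le M'\|\bP\|$ on $K$ for some $M'$. By~\eqref{eq:deriv} with $l=1$, for all large $t$ with $w_t\in K$ and $j_t=j$,
\begin{align}\label{eq:kind1}
\|\bP(w_{t+1})\|\ge(1-MM'\eta_t)\|\bP(w_t)\|\ge e^{-2MM'\eta_t}\|\bP(w_t)\|.
\end{align}

\noindent\textbf{Step 3: Fields with $\mathfrak I_j\ne\mathfrak I$.}
Condition on a history with $w_t\in K$ and $j_t=j$, where $t\ge2$ is large enough that $\eta_t\le s_0$ surely. Put $\lambda=\|\bP^j(w_t)\|>0$, and choose $a$ and $l\le n$ with $|\partial_s^lH_a(w_t,0)|=\lambda$. By~\eqref{eq:deriv} for the derivative of order $l+1$,
\[
|\partial_s^lH_a(w_t,s)|\ge\lambda/2\qquad\text{for }0\le s\le s_0.
\]
The set of $s\in[0,s_0]$ with $|H_a(w_t,s)|<t^{-4n}\lambda$ is thus empty if $l=0$. If $l\ge1$, its length is at most $2c_lt^{-4}$ by (iii). The density of $\eta_t$ is $\cO(t^2)$, so $\eta_t$ falls in this set with probability $\cO(t^{-2})$, uniformly in the history. By the Borel--Cantelli lemma, almost surely
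\[
\|\bP(w_{t+1})\|\ge t^{-4n}\|\bP^j(w_t)\|
\]
for all large $t$ with $w_t\in K$ and $j_t=j$. The tuple $\bP^j$ is good by the maximality of $\mathfrak I$, and it is nonzero at $w_0$. Since $\log t=\cO(\Gamma_t)$, there is a constant $c'_j$, independent of $w_0$ and of the switching rule, such that almost surely, if the iterates remain in $K$,
\begin{align}\label{eq:kind2}
\|\bP(w_{t+1})\|\ge e^{-c'_j\Gamma_{t+1}}\qquad\text{for all large $t$ with }j_t=j.
\end{align}

\noindent\textbf{Step 4: Combining the two cases.}
Let $c$ exceed all the constants $2MM'$ and $c'_j$, and set $b_t=-\log\|\bP(w_t)\|-c\Gamma_t$. For large $t$, \eqref{eq:kind1} and~\eqref{eq:kind2} give $b_{t+1}\le\max(b_t,0)$. Each $b_t$ is finite, so the sequence is bounded above. Thus $\bP$ is good, which is a contradiction.
\end{proof}

\section{Proof of Corollary~\ref{cor:oracle}}\label{app:oracle}
\begin{proof}
Apply Theorem~\ref{thm:decay} to the fields $-\nabla f_S$ with $|S|=m$, to each $P_I$ with $I$ independent, and to the cubes $[-k,k]^d$, $k\in\mathbb N$. Almost surely all iterates are generic, and $-\log P_I(w_t)\le\cO(\Gamma_t)$ on bounded runs. Since $\det C_I=P_I/\prod_{i\in I}\|\nabla f_i\|^2$ and the gradients are bounded on such runs, $\Lambda(w_t)=\cO(\Gamma_t)$.

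We now omit $t$. At a generic point, $\det C_S\in[e^{-\Lambda},1]$ for $S\in\cB$, and $\det C_S=0$ for the other $m$-sets. This proves the claim for the exact solver.

For the greedy solver, let $I$ be the independent set chosen in the first $k-1$ steps. For $i\notin I$, the ratio $\det C_{I\cup\{i\}}/\det C_I$ lies in $[e^{-\Lambda},1]$ if $I\cup\{i\}$ is independent, and it is zero otherwise. List any $B\in\cB$ as $b_1,\dots,b_m$ in order of non-increasing score. By matroid augmentation, one of $b_1,\dots,b_k$ can be added to $I$. Hence the $k$th greedy choice $i_k$ preserves independence and satisfies $q_{i_k}\ge q_{b_k}-\tau\Lambda$. Summing over $k$ gives~\eqref{eq:oracle}.
\end{proof}

\section{Proof of Theorem~\ref{thm:loss}}\label{app:loss}
\begin{proof}[Proof of part (a)]
We combine Corollary~\ref{cor:oracle} with the envelope argument of~\citet{Davis19} and a use of Sard's theorem in the manner of~\citet{Benaim05}. Let $K$ be a closed ball whose interior contains the closure of the trajectory. Let $G,L>0$ bound the norms of the gradients and Hessians of the losses on $K$.

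\medskip\noindent\textbf{Step 1: A descent inequality.}
Define $V(w)=\min_{u\in K}\{F(u)+L\|u-w\|^2\}$. Since $F+\frac L2\|\cdot\|^2$ is convex on $K$, the minimizer $\hat w$ is unique and continuous in $w$. Let $\rho(w)=L\|\hat w-w\|=\frac12\|\nabla V(w)\|$. If $w$ is interior to $K$ and $\rho(w)=0$, then $w$ is stationary for $F$ and $V(w)=F(w)$.

Write $g_t=\nabla f_{S_t}(w_t)$ and $\epsilon_t=\tau_t\Lambda(w_t)$. By Corollary~\ref{cor:oracle}, $\epsilon_t\to0$ and
\[
F(w_t)-L\|\hat w_t-w_t\|^2\ge F(\hat w_t)\ge f_{S_t}(\hat w_t)\ge F(w_t)-\epsilon_t+\langle g_t,\hat w_t-w_t\rangle-\tfrac L2\|\hat w_t-w_t\|^2.
\]
Hence $\langle g_t,\hat w_t-w_t\rangle\le\epsilon_t-\frac L2\|\hat w_t-w_t\|^2$. Expanding $V(w_{t+1})\le F(\hat w_t)+L\|\hat w_t-w_t+\eta_tg_t\|^2$ shows that $Z_t=V(w_t)$ satisfies
\begin{align}\label{eq:descent}
Z_{t+1}\le Z_t-\eta_t\big(\rho(w_t)^2-\delta_t\big),\qquad\delta_t\triangleq2L\epsilon_t+LG^2\eta_t\to0.
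\end{align}

\noindent\textbf{Step 2: $Z_t$ converges.}
Let $w$ be stationary, with active family $\cB'\subseteq\cB$ and convex coefficients $\lambda$. Then $(w,\lambda)$ is a critical point of the smooth function $\sum_{B\in\cB'}\lambda_Bf_B(w)$ on $\R^d\times\{\lambda:\sum_B\lambda_B=1\}$, with value $F(w)$. By Sard's theorem, the stationary values of $F$ form a null set.

If the bounded sequence $Z_t$ does not converge, choose $\ell$ strictly between its lower and upper limits that is not a stationary value. There are infinitely many $t$ with $Z_t\le\ell<Z_{t+1}$. Along these, \eqref{eq:descent} gives $\rho(w_t)^2<\delta_t$ and $Z_t\to\ell$. Any limit point of these $w_t$ is stationary with value $\ell$, which is a contradiction.

\medskip\noindent\textbf{Step 3: Limit points are stationary.}
Suppose that a limit point $\bar w$ has $\rho(\bar w)>0$. Choose $\sigma,r>0$ such that $\rho^2\ge2\sigma$ within distance $2r$ of $\bar w$. After a visit within distance $r$, the iterates remain within distance $2r$ until the step sizes sum to more than $r/G$. By~\eqref{eq:descent}, each late visit is thus followed by a decrease of $Z_t$ by at least $\sigma r/G$. This contradicts Step 2. Hence every limit point is stationary, with $F$-value $\lim_tZ_t$, which proves (a).
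\end{proof}

\noindent\textbf{Rate.} Divide~\eqref{eq:descent} by $\eta_t$ and sum by parts. Since $Z_t$ is bounded and $\eta_t$ is non-increasing, $\sum_{t<T}\rho(w_t)^2\le\cO(1/\eta_T)+\sum_{t<T}\delta_t$. This is $\cO(\sqrt T)$ if $\beta=1/2$ and $\tau_t=\cO(1/t)$.

\medskip\noindent\textbf{Periodic refresh.} Suppose that the selected set is recomputed only every $R$ rounds, most recently in round $s$. Since $F$ and $f_{S_s}$ are $G$-Lipschitz on $K$, the proof applies with $\epsilon_t=\tau_s\Lambda(w_s)+2G^2R\eta_s$.

\medskip\noindent\textbf{Mini-batches.} Suppose that the scores, kernel, and update of round $t$ all use losses $f_i(\cdot;\xi_t)$, where $\xi_t$ is a fresh sample from a fixed distribution on a finite set. Let each realization $\xi$ satisfy Assumption~\ref{as:analytic}, with objective $F_\xi$ as in~\eqref{eq:F}. If $\beta>1/2$, part (a) holds for $F=\mathbb E F_\xi$, which is again a maximum of finitely many analytic functions. Indeed, Theorem~\ref{thm:decay} still applies because there are finitely many fields. Take $K$ centered at the origin with integer radius. The right side of~\eqref{eq:descent} gains the term $2L\eta_tM_t$, where $M_t=(F_{\xi_t}-F)(\hat w_t)-(F_{\xi_t}-F)(w_t)$ if $w_t\in K$, and we set $M_t=0$ otherwise. The series $\sum_t\eta_tM_t$ is an $L^2$-bounded martingale, so it converges almost surely. Steps 2 and 3 then apply to $Z_t=V(w_t)+2L\sum_{s\ge t}\eta_sM_s$.

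\begin{proof}[Proof of part (b)]
The number $\limsup_t\tau_t\Gamma_t\in(0,\infty]$ is deterministic. Choose $a>0$ such that $9a^2$ is smaller than it, and let
\[
f_1=\tfrac12\big[(x-a)^2+y^2+2z^2\big]+2a^2,\qquad f_2=f_1+\tfrac12z^2,\qquad f_3=\tfrac12\big[(x+a)^2+y^2+2z^2\big].
\]
All pairs are independent. We have $F\ge\frac12(f_1+f_2)\ge2a^2=F(a,0,0)$, so by strong convexity $(a,0,0)$ is the only stationary point. The updates are
\[
x_{t+1}=(1-\eta_t)x_t+\eta_ta\,\one\{S_t=\{1,2\}\},\qquad y_{t+1}=(1-\eta_t)y_t,\qquad z_{t+1}=(1-\kappa_t\eta_t)z_t,
\]
with $\kappa_t\in\{2,\frac52\}$. Let $w_0$ be generic with $y_0\ne0$. Whatever sets are chosen, the iterates are bounded, $y_t,z_t\to0$, and $\liminf_tx_t\ge0$. Almost surely $y_t\ne0$ for all $t$. Since $(1-2\eta_t)/(1-\eta_t)\le e^{-\eta_t}$ for large $t$, we have $|z_t/y_t|=\cO(e^{-\Gamma_t})$.

The gradients of $f_1$ and $f_2$ differ by $(0,0,z)$. For $i\in\{1,2\}$, the $(x,y)$-minor of $\nabla f_i$ and $\nabla f_3$ equals $-2ay$. Therefore
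\[
\det C_{\{1,2\}}\le\frac{z^2}{\|\nabla f_i\|^2},\qquad\det C_{\{i,3\}}\ge\frac{4a^2y^2}{\|\nabla f_i\|^2\|\nabla f_3\|^2}.
\]
For large $t$, it follows that $\log\det C_{\{i,3\}}-\log\det C_{\{1,2\}}\ge2\Gamma_t-\cO(1)\ge\Gamma_t$. Also,
\[
\max(f_1,f_2)-f_3=2a(a-x_t)+\tfrac12z_t^2\le3a^2.
\]
Hence, if $t$ is large and $\tau_t\Gamma_t>3a^2$, both $\{1,3\}$ and $\{2,3\}$ have a larger value in~\eqref{eq:adcs} than $\{1,2\}$, and neither solver returns $\{1,2\}$.

There are infinitely many $T$ with $\tau_T\Gamma_T>9a^2$. By monotonicity of $\tau_t$, every $t\le T$ with $\Gamma_t\ge\Gamma_T/3$ satisfies $\tau_t\Gamma_t>3a^2$. Thus $|x_T|=\cO(e^{-2\Gamma_T/3})$ along these $T$, and the origin is a limit point. For constant $\tau$, any $a$ is allowed and $\{1,2\}$ is chosen only finitely often, so $w_t\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:debt}}\label{app:debt}
\begin{proof}
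By Corollary~\ref{cor:oracle}, almost surely $S_t\in\cB$ for all $t$, under any scores. The averages of $\one_{S_t}/m$ therefore lie in the closed set $\cP$, which proves the first claim. From now on, $p\in\cP$ and $q^{(t+1)}=q^{(t)}+mp-\one_{S_t}$.

\medskip\noindent\textbf{Step 1: Bounding the debts.}
Fix $T$, and let $\Delta=m\tau\max_{t<T}\Lambda(w_t)$ and $\psi(k)=(m+\Delta/2)\,k(N-k)$. We show by induction that
\begin{align}\label{eq:invariant}
q^{(t)}(A)\le\psi(|A|)\qquad\text{for all }A\subseteq[N],\ t\le T.
\end{align}
A concave invariant of this kind is used for cup games by~\citet{Kuszmaul21}. The claim is clear for $t=0$. It always holds for $A=\emptyset$ and $A=[N]$, since the debts sum to zero. Suppose that it holds at time $t<T$ and fails at time $t+1$ for a set $A$ of size $k$. Then
\[
q^{(t)}(A)>\psi(k)-m\qquad\text{and}\qquad|S_t\cap A|<mp(A)\le\min(m,\rk(A)).
\]
By the second inequality, some $i\in A\setminus S_t$ can be added to $S_t\cap A$ while preserving independence. Augmenting the result from $S_t$ gives a set $(S_t\cup\{i\})\setminus\{j\}\in\cB$ with $j\in S_t\setminus A$. Thus $q_i^{(t)}-q_j^{(t)}\le\Delta$ by~\eqref{eq:oracle}. However, the first inequality and the induction hypothesis give
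\begin{align*}
q_i^{(t)}-q_j^{(t)}&=2q^{(t)}(A)-q^{(t)}(A\setminus\{i\})-q^{(t)}(A\cup\{j\})\\
&>2\psi(k)-2m-\psi(k-1)-\psi(k+1)=\Delta.
\end{align*}
This contradiction proves~\eqref{eq:invariant}. Taking $A=\{i\}$ and its complement gives $|q_i^{(T)}|\le(m+\Delta/2)(N-1)$. By Corollary~\ref{cor:oracle}, this is $\cO(\Gamma_T)=o(T)$, which proves (a).

\medskip\noindent\textbf{Step 2: Corrected iterates.}
Let $J_t=[\nabla f_1(w_t),\dots,\nabla f_N(w_t)]$ and $u_t=w_t-\frac{\eta_t}mJ_tq^{(t)}$. Since $\nabla f_{S_t}(w_t)=\nabla f(w_t)-\frac1mJ_t(q^{(t+1)}-q^{(t)})$,
\[
u_{t+1}=u_t-\eta_t\nabla f(w_t)+\tfrac1m(\eta_tJ_t-\eta_{t+1}J_{t+1})q^{(t+1)}.
\]
On a bounded run, $\|J_{t+1}-J_t\|=\cO(\eta_t)$, and $\eta_t-\eta_{t+1}=\cO(t^{-1-\beta})=\cO(\eta_t^2)$. For $\beta>1/2$, part (a) gives $\|u_t-w_t\|=\cO(\eta_t\Gamma_t)\to0$. Both sequences therefore lie in a ball on which $\nabla f$ is $L$-Lipschitz for some $L$, and
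\begin{align}\label{eq:virtual}
u_{t+1}=u_t-\eta_t\big(\nabla f(u_t)+e_t\big),\qquad\|e_t\|=\cO(\eta_t\Gamma_t).
\end{align}

\noindent\textbf{Step 3: The rates.}
Once $\eta_t\le1/L$, smoothness and~\eqref{eq:virtual} give
\[
\|\nabla f(u_t)\|^2\le\frac2{\eta_t}\big(f(u_t)-f(u_{t+1})\big)+\|e_t\|^2.
\]
We sum by parts, using that $f(u_t)$ is bounded, and replace $u_t$ by $w_t$ to obtain
\[
\sum_{t<T}\|\nabla f(w_t)\|^2=\cO\Big(\frac1{\eta_T}+\sum_{t<T}\eta_t^2\Gamma_t^2\Big).
\]
For $\beta=3/5$, both terms are $\cO(T^{3/5})$, which proves (b).

For (c), let $w^\star$ minimize $f$, let $r_t=\|u_t-w^\star\|$, and fix $\kappa\in(1,\eta\mu)$. A gradient step with $\eta_t\le1/L$ contracts the distance to $w^\star$ by the factor $1-\mu\eta_t$, where we enlarge the ball to contain $w^\star$. Hence, for some $c$ and all large $t$,
\[
r_{t+1}\le\Big(1-\frac\kappa t\Big)r_t+\frac{c\log t}{t^2}.
\]
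If $M\ge c/(\kappa-1)$ and $r_t\le M\log t/t$, then $r_{t+1}\le M(t-1)\log t/t^2\le M\log(t+1)/(t+1)$. Thus $r_t$, and hence $\|w_t-w^\star\|$, is $\cO(\log t/t)$. Smoothness gives (c).

\medskip\noindent\textbf{Step 4: Diversity.}
The objective in~\eqref{eq:adcs} is $2\tau$ times the logarithm of the volume spanned by the vectors $e^{q_i/(2\tau)}\nabla f_i/\|\nabla f_i\|$, $i\in S$. Greedy selection of $m$ vectors attains at least $1/m!$ times the maximum volume~\citep{Civril09}. Comparing $S_t$ with the random set that attains $D_p(w_t)$ therefore gives
\[
\langle q^{(t)},mp-\one_{S_t}\rangle\le\tau\big(\log\det C_{S_t}(w_t)-D_p(w_t)+\gamma\big).
\]
Since $mp_i\le1$, we have $\|mp-\one_{S_t}\|^2\le2m$. Hence
\[
\|q^{(t+1)}\|^2-\|q^{(t)}\|^2\le2\tau\big(\log\det C_{S_t}(w_t)-D_p(w_t)+\gamma\big)+2m.
\]
Summing over $t<T$ and using $q^{(0)}=0$ proves (d).
\end{proof}

\section{Proof of Proposition~\ref{prop:cycle}}\label{app:cycle}
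\begin{proof}
Every update preserves the box $(0,a)^3$. On this box, $f_1\ge2\tau$ and $f_2,f_3<4a^2=\tau/3$, so the greedy solver selects client 1. The exact solver does too. Indeed,
\[
\det C_{\{2,3\}}=1-(1-\det C_{\{1,2\}})(1-\det C_{\{1,3\}})\le2\max_{i=2,3}\det C_{\{1,i\}},
\]
and $\tau\log2<5\tau/3$. The other client is 2 if $D>0$ and 3 if $D<0$, where
\[
D=\log\frac yz+\varphi,\qquad\varphi=\log\frac{\|\nabla f_3\|}{\|\nabla f_2\|}+\frac{f_2-f_3}{2\tau}.
\]
Selecting client 2 multiplies $a-x$ by $1-\eta_t$ and $y$ by $1-\frac54\eta_t$. Selecting client 3 multiplies $x$ by $1-\eta_t$ and $z$ by $1-\frac54\eta_t$.

Suppose that $x_t\to\lambda a$ for some $\lambda\in[0,1]$. Let $A_t$ be the sum of the steps $\eta_s$, $s<t$, at which client 2 is selected. From $x_t-x_0=aA_t-\sum_{s<t}\eta_sx_s$, we obtain $A_t/\Gamma_t\to\lambda$, and so
\[
\log(y_t/z_t)=\big(\tfrac54(1-2\lambda)+o(1)\big)\Gamma_t.
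\]
If $\lambda<1$, then $\varphi(w_t)$ is bounded. In that case, $\lambda<1/2$ gives $D\to+\infty$ and thus $\lambda=1$, while $\lambda>1/2$ gives $D\to-\infty$ and thus $\lambda=0$. Both are contradictions. If $\lambda=1$, the bound $\|\nabla f_2(w_t)\|\ge a-x_t\ge e^{-(1+o(1))\Gamma_t}$ gives $D\le(-\frac14+o(1))\Gamma_t$, which again forces $\lambda=0$.

The remaining case is $\lambda=1/2$, in which $w_t\to(a/2,0,0)$. The function $\varphi$ is smooth near this point, and there $\partial_x\varphi=\frac8{3a}-\frac a\tau$. A late selection of client 2 therefore changes $D$ by
\[
\eta_t\Big(-\frac54+\frac43-\frac{a^2}{2\tau}+o(1)\Big)=\eta_t\Big(\frac1{24}+o(1)\Big)>0.
\]
Such a selection requires $D\ge0$, so client 2 is then selected in all later rounds. This contradicts $\lambda=1/2$. Hence $x_t$ does not converge.
\end{proof}

\section{Proof of Proposition~\ref{prop:worst}}\label{app:worst}
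\begin{proof}
Let $k=\min(r,m)$. A set is independent exactly when its intersection with the clients of each block is independent. In particular, a set in $\cB$ has at most $k$ clients in each block. Call a client \emph{bad} if its loss at $w^\star$ exceeds $kv^\star$, and call its block bad. Suppose that a bad client exists. Obtain $w'$ from $w^\star$ by replacing the parameters of all bad blocks with those of a point attaining $v^\star$. Let $B\in\cB$ attain $F(w')$.

Suppose first that $B$ meets a bad block. In each bad block that it meets, its clients have total loss at most $kv^\star$ at $w'$. Replace them by an independent set of the same size from that block that contains a bad client. Such a set exists by augmentation, and its total loss at $w^\star$ exceeds $kv^\star$. The other members of $B$ have the same losses at $w'$ and $w^\star$. Hence $F(w^\star)>F(w')$.

If $B$ meets no bad block, each of its members has the same loss at $w'$ and $w^\star$, and this loss is at most $kv^\star$. Replacing one member by a bad client preserves independence and again gives $F(w^\star)>F(w')$. Both cases contradict the optimality of $w^\star$.
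\end{proof}

\end{document}
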